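# Towards Sharp Guarantees for Training Generative Adversarial Networks with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a discriminator that sees only noisy samples can certify about the noiseless distributions. Arjovsky and Bottou bounded their Wasserstein distance by a Jensen-Shannon term plus twice the standard deviation of the noise. Under the same hypotheses, we replace the noise term by one that vanishes with the divergence while the noise stays fixed. It depends on the intrinsic dimension of just one of the two distributions, and not on the ambient dimension. The resulting inequality is optimal up to a universal constant, simultaneously in the divergence, the diameter, the intrinsic dimension, and the variance and radius of the noise. There are three sections. The first poses the problem, the second constructs distributions that noise makes almost indistinguishable, and the third proves that nothing worse can happen.

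## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) fits a distribution $\mathbb P_g$ to a data distribution $\mathbb P_r$ by decreasing an estimate of the Jensen-Shannon divergence
$$JSD(P\|P')=\tfrac12KL\big(P\,\big\|\,\tfrac{P+P'}2\big)+\tfrac12KL\big(P'\,\big\|\,\tfrac{P+P'}2\big).$$
For distributions with low dimensional supports this divergence is typically stuck at $\log 2$. One remedy is to add independent noise $\epsilon$ to all samples (Arjovsky & Bottou, 2017; Sønderby et al., 2017). Training then compares the noisy laws $\mathbb P_{r+\epsilon}$ and $\mathbb P_{g+\epsilon}$. We want to know what this says about the Wasserstein distance $W(\mathbb P_r,\mathbb P_g)$, the infimum of $\mathbb E\|X-X'\|$ over couplings of $X\sim\mathbb P_r$ and $X'\sim\mathbb P_g$.

Theorem 3.3 of Arjovsky & Bottou (2017) gives a first answer. Suppose that $\epsilon$ has mean 0 and variance $V=\mathbb E\|\epsilon\|^2$, that the noisy laws are supported in a ball of diameter $C$, and that their $JSD$ is at most $J$. Then
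$$W(\mathbb P_r,\mathbb P_g)\le 2V^{1/2}+2C\sqrt J. \tag{1}$$
However well the generator is trained, this guarantee stays above $2V^{1/2}$. The same additive term appears in the comparison of $W$ with its Gaussian-smoothed version (Goldfeld & Greenewald, 2020).

The deconvolution literature removes this term under further assumptions. The closest results are the inversion inequalities of Nguyen (2013) and Rousseau & Scricciolo (2024). They require a characteristic function with no zeros and with a prescribed lower bound, and they depend on the ambient dimension. Zeros, which are common for bounded noise, are treated for univariate densities by Meister (2007), Delaigle & Meister (2011) and Belomestny & Goldenshluger (2021). Capitao-Miniconi et al. (2023) obtain logarithmic rates for unknown noise in a fixed ambient dimension. For Gaussian noise, moment comparison gives optimal rates on the line (Wu & Yang, 2020) and for mixtures with a bounded number of atoms in high dimension (Doss et al., 2023). These results leave several questions about (1) open:

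- Can the noise term be made to vanish with $J$, uniformly over all the noises that (1) allows?
- Must such a bound depend on the ambient dimension, or does low intrinsic dimension suffice?
- Does it suffice that only the generator is low dimensional?
- What is the best possible inequality?

We answer all four. Let $\|\epsilon\|\le R$; under the hypotheses of (1) we can always take $R=C$. If either distribution is supported on a set of dimension at most $k$, we prove that
$$W(\mathbb P_r,\mathbb P_g)\le C\sqrt{2J}+\min\Big\{2V^{1/2},\ K\,\frac{kR\log(eC/R)}{\log(1/J)}\Big\}, \tag{2}$$
where $K$ is a universal constant. Theorem 3.4 also covers distributions that are only close to such a set. Theorem 2.1 shows that (2) is attained up to a universal factor for all values of the five parameters. Theorem 3.5 treats unbounded noise, which (1) excludes.

## 2 Sources of indistinguishability

We begin with the setting. Balls are closed and Euclidean, and logarithms are natural. The letters $K,c$ denote positive universal constants that may change from line to line. We write $\delta(P,P')=\sup_A|P(A)-P'(A)|$ for the total variation distance.

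**Definition 2.1.** Let $k\ge1$ be an integer. A nonempty set $S\subseteq\mathbb R^d$ has **dimension at most $k$** if, for all $x\in\mathbb R^d$ and $0<t\le u$, the set $S\cap B(x,u)$ can be covered by at most $(3u/t)^k$ balls of radius $t$.

This is the doubling dimension, up to constants. The property passes to subsets. By the usual volume argument it holds for $k$-dimensional affine subspaces, so $k=d$ is always allowed.

**Definition 2.2.** Let $0<V^{1/2}\le R\le C$ and $0<J\le\log2$. A triple $(\mathbb P_r,\mathbb P_g,\epsilon)$ on $\mathbb R^d$ is **admissible** if:

- $\mathbb E\epsilon=0$, $\mathbb E\|\epsilon\|^2\le V$, and $\|\epsilon\|\le R$ almost surely;
- $\mathbb P_{r+\epsilon}$ and $\mathbb P_{g+\epsilon}$ are supported in a ball $\mathcal B$ of diameter $C$;
- $JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})\le J$.

Throughout the paper we put
$$L=\log(1/J),\qquad \lambda=\log(eC/R)\ge1 .$$

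If $x$ is in the support of $\mathbb P_r$ or $\mathbb P_g$, then $x+\epsilon\in\mathcal B$ almost surely. Taking the mean gives $x\in\mathcal B$, and hence $\|\epsilon\|\le C$. So for $R=C$, admissibility asks for nothing beyond the hypotheses of (1).

Pinsker's inequality, applied to both halves of the $JSD$, gives the first bound below. The second follows as in Arjovsky & Bottou (2017), by coupling each sample with its noisy version and using $W\le C\delta$ on $\mathcal B$:
$$\delta(\mathbb P_{r+\epsilon},\mathbb P_{g+\epsilon})\le\sqrt{2J},\qquad W(\mathbb P_r,\mathbb P_g)\le2V^{1/2}+C\sqrt{2J}. \tag{3}$$

To see how much noise can hide, we start on the line. There, noise of constant variance can almost erase the parity of an integer.

**Lemma 1.** *Let $N$ be a positive multiple of 4 and let $T\ge2$ be even. There are distributions $\alpha_0$ and $\alpha_1$ on the even and the odd integers of $[0,NT]$ respectively, and a symmetric distribution $p$ on the integers of $[-N,N]$ with variance at most 900, such that $\delta(\alpha_0*p,\alpha_1*p)\le(8/T)^N$.*

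*Proof.* See Appendix A. ∎

An error correcting code turns this into a $k$-dimensional example in which the exponent gains a factor of order $k$.

**Theorem 2.1 (What noise can hide).** *For every $k\ge1$ and all $V,R,C,J$ as in Definition 2.2, there is an admissible triple on $\mathbb R^k$ with*
$$W(\mathbb P_r,\mathbb P_g)\ge c\Big(C\sqrt J+\min\Big\{V^{1/2},\frac{kR\lambda}L\Big\}\Big).$$

*Proof.* It suffices to attain each summand separately. For the first, take $\epsilon=0$ and two points at distance $C$. Give them masses $(1\pm\sqrt J)/2$ under $\mathbb P_r$ and the swapped masses under $\mathbb P_g$. Then $W=C\sqrt J$, and $JSD\le J$ because $KL\le\chi^2$.

For the second, we use the Gilbert–Varshamov construction. Greedy selection and Hoeffding's inequality give $\mathcal A\subseteq\{0,1\}^k$ with $|\mathcal A|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. By the entropy bound for binomial sums, at most $e^{0.06k}<|\mathcal A|$ sets $I\subseteq\{1,\dots,k\}$ have $|I|\le k/100$. Hence there is a nonzero vector $(c_b)_{b\in\mathcal A}$ with
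$$\hat c_I:=\sum_b c_b(-1)^{\sum_{j\in I}b_j}=0\qquad\text{whenever }|I|\le k/100.$$
Normalize it so that $\sum|c_b|=2$. Since $\hat c_\emptyset=0$, its positive and negative parts are probability vectors. Put
$$\mathbb P_r=\sum_bc_b^+\,\alpha_{b_1}\otimes\dots\otimes\alpha_{b_k},\qquad \mathbb P_g=\sum_bc_b^-\,\alpha_{b_1}\otimes\dots\otimes\alpha_{b_k},\qquad\epsilon\sim p^{\otimes k}.$$
A point of one support and a point of the other differ in parity in at least $k/4$ coordinates. Thus $W\ge\sqrt k/2$.

Write $\alpha_b*p=\bar\alpha+(-1)^b\zeta$ for $b\in\{0,1\}$, where $\bar\alpha$ is a distribution and $\|\zeta\|_1\le(8/T)^N$. Then $\mathbb P_{r+\epsilon}-\mathbb P_{g+\epsilon}=\sum_I\hat c_I\,\zeta^{\otimes I}\otimes\bar\alpha^{\otimes I^c}$, with $|\hat c_I|\le2$. We have $JSD\le\delta$ (Lin, 1991), so for $T\ge T_0:=2^{206}$,
$$JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})\le2^k(8/T)^{Nk/100}\le T^{-Nk/200}.$$

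Choose $T=T_0\lceil C/R\rceil$, so that $\log T\ge\lambda$. Let $N$ be the least multiple of 4 that is at least
$$N_*=\max\{R/V^{1/2},\ 200L/(k\lambda)\}.$$
Then the divergence is at most $J$. Also $N\le5N_*$, since $N_*\ge1$.

Finally, put $R'=R/(4T_0)$ and multiply all lengths by $R'/(N\sqrt k)$. The noise now has norm at most $R'$ and variance at most $900R'^2/N^2\le V$. The noisy laws lie in a cube, and so in a ball, of diameter at most $2TR'\le C$. The triple is therefore admissible, and $W\ge R'/(2N)\ge cR/N_*$, as required. ∎

In particular, (1) has the right order as long as $L\le k\lambda R/V^{1/2}$. Letting $k$ grow shows that no bound in terms of $V,R,C,J$ alone can improve on it by more than a constant factor. Some notion of dimension has to enter.

## 3 Towards a bound with no noise floor

We now prove the matching upper bound. We first find test functions whose expectations survive the noise. We use them to show that the two distributions remain close under a much smaller noise, after a random projection to $O(k)$ dimensions. From this we build a coupling.

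We write $\Delta=\mathbb P_r-\mathbb P_g$ and $\Lambda=\mathbb P_r+\mathbb P_g$.

### 3.1 The test functions that survive the noise

**Definition 3.1.** A **test quadratic** is a polynomial $Q$ of degree at most 2 with Hessian $\preceq2I$, such that $Q\ge0$ on $\mathbb R^d$ and $Q\le4C^2$ on $\mathcal B$. Let $n\ge1$ be an integer. Two distributions $\mathbb P_r,\mathbb P_g$ on $\mathcal B$ **agree to order $n$ at scale $R$** if
$$\Big|\int e^{-wQ}\,d\Delta\Big|\le e^{-5\lambda n}+\int\Big(\frac{R^2}{\sigma^2+Q}\Big)^nd\Lambda \tag{4}$$
for every test quadratic $Q$, every $\sigma\ge R$ and every $0\le w\le n/\sigma^2$.

Every test quadratic can be written as $Q(x)=\|Ax+b\|^2$ with $\|A\|_{\mathrm{op}}\le1$. The definition is invariant under a common rescaling of all lengths.

To prove (4) we have to divide by a characteristic function that may vanish. We use the following form of the classical minimum modulus argument (see Levin, 1996).

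**Lemma 2.** *Let $F$ and $\varphi$ be entire, with $\varphi(0)=1$ and $|\varphi(\zeta)|\le e^\Phi$ for $|\zeta-1|\le4$. Then for $0<h\le1$,*
$$|F(1)|\le(e/h)^{5\Phi}\max_{|\zeta-1|=h}|F(\zeta)\varphi(\zeta)|.$$

*Proof.* See Appendix A. ∎

**Theorem 3.1.** *If the triple is admissible and $1\le n\le L/(1240\lambda)$, then $\mathbb P_r$ and $\mathbb P_g$ agree to order $n$ at scale $R$.*

The proof writes $e^{-wQ}$ as an average over Gaussian frequencies and applies Lemma 2 to most of them. We reveal the frequency in stages. When a stage goes wrong, the part not yet revealed still provides decay in $Q$, which the later steps need.

*Proof.* The case $w=0$ is trivial. The right side of (4) decreases in $\sigma$, so we may assume $w=n/\sigma^2$. Write $Q=\|Ax+b\|^2$. Take independent $\eta_j\sim\mathcal N(0,6w4^{-j}I)$ for $j\ge1$. Put $\xi_0=0$, $\xi_j=\eta_1+\dots+\eta_j$ and $\xi=\lim\xi_j\sim\mathcal N(0,2wI)$. Define
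$$F(\zeta)=\int e^{i\zeta\langle\xi,Ax+b\rangle}d\Delta(x),\qquad\varphi(\zeta)=\mathbb E_\epsilon\, e^{i\zeta\langle\xi,A\epsilon\rangle}.$$
Then $\int e^{-wQ}d\Delta=\mathbb EF(1)$, and
$$F(\zeta)\varphi(\zeta)=\int e^{i\zeta\langle\xi,Ay+b\rangle}\,d(\mathbb P_{r+\epsilon}-\mathbb P_{g+\epsilon})(y). \tag{5}$$
Let $\Phi(\cdot)=\log\mathbb E_\epsilon\cosh(4\langle\cdot,A\epsilon\rangle)$. Let $\iota$ be the first $j$ with
$$\Phi(\xi_j)-\Phi(\xi_{j-1})>60\,n\,j\,2^{-j},$$
and let $\iota=\infty$ if there is none.

Suppose first that $\iota=\infty$. By continuity $\Phi(\xi)\le120n$, so $|\varphi|\le2e^{\Phi(\xi)}\le e^{121n}$ on $|\zeta-1|\le4$. Take $h=R/C$. For $y\in\mathcal B$ we have
$$\mathbb Ee^{h|\langle\xi,Ay+b\rangle|}\le2e^{4wh^2C^2}\le2e^{4n}.$$
Lemma 2, (5) and (3) now give
$$\mathbb E\big[|F(1)|\,1_{\iota=\infty}\big]\le4\sqrt{2J}\,e^{4n+605\lambda n}\le e^{-5\lambda n},$$
where we used $\sqrt J\le e^{-620\lambda n}$.

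Next we bound the probability that $\iota=j$. The function $e^{\Phi}$ is the Laplace transform of a distribution on $B(0,4R)$. Given $\xi_{j-1}$, the ratio $e^{\Phi(\xi_j)-\Phi(\xi_{j-1})}$ is therefore the average of $e^{\langle\eta_j,v\rangle}$ over a tilted distribution of $v$ on that ball. With $q=2^j\sigma/R\ge1$, Jensen's inequality gives
$$\mathbb E\,e^{q(\Phi(\xi_j)-\Phi(\xi_{j-1}))}\le\exp(48q^2wR^24^{-j})=e^{48n}.$$
By Markov's inequality, $\Pr(\iota=j)\le e^{48n-60nj\sigma/R}\le e^{-12nj\sigma/R}$.

The remainder $\xi-\xi_j\sim\mathcal N(0,2w4^{-j}I)$ is independent of $\eta_1,\dots,\eta_j$, which determine the event $\iota=j$. Integrating it out first, and using $e^{-t}\le(1+t)^{-1}$, we get
$$\big|\mathbb E[F(1)1_{\iota=j}]\big|\le\Pr(\iota=j)\int e^{-w4^{-j}Q}d\Lambda\le\big(4e^{-12\sigma/R}\big)^{jn}\int(1+Q/\sigma^2)^{-n}d\Lambda .$$
Since $4e^{-12t}\le t^{-2}/2$ for $t\ge1$, the prefactors sum over $j\ge1$ to at most $(R/\sigma)^{2n}$. This proves (4). ∎

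The functions in (4) have width at least $R/\sqrt n$. Linear combinations of them can be much narrower.

**Lemma 3.** *Let $\mathbb P_r,\mathbb P_g$ agree to order $n$ at scale $R$. For every test quadratic $Q$, every integer $1\le a\le n/2$ and every $0<s\le C$,*
$$\Big|\int\Big(1+\frac Q{s^2}\Big)^{-a}d\Delta\Big|\le\Big(\frac{250\,aR}{ns}\Big)^a\int\Big(1+\frac Q{s^2}\Big)^{-a}d\Lambda .$$

*Proof.* See Appendix A. ∎

### 3.2 Trading the noise for a projection

Let $S$ have dimension at most $k$, and put
$$\rho(x)=\operatorname{dist}(x,S),\qquad\bar\rho=\big(\mathbb E_{x\sim\mathbb P_r}\rho(x)^2\big)^{1/2},\qquad m=2000k .$$
Let $G$ be an $m\times d$ matrix and $Z$ a vector in $\mathbb R^m$, with all entries independent $\mathcal N(0,1/m)$. We will use the standard Chernoff bounds
$$\Pr(\|Z\|\ge t)\le2^{m/2}e^{-mt^2/4},\qquad\Pr(\|Z\|\le t)\le(\sqrt e\,t)^m. \tag{6}$$
Take $X\sim\mathbb P_r$ and $X'\sim\mathbb P_g$ independent of $(G,Z)$. Let $\delta_s(G)$ be the total variation distance between the laws of $GX+sZ$ and $GX'+sZ$ given $G$.

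**Theorem 3.2.** *Let $S$ be finite, and let $\mathbb P_r,\mathbb P_g$ agree to order $n\ge m$ at scale $R$. Put $s_0=K_1kR/n$, where $K_1$ is a large enough universal constant. Then for $0<s\le C$,*
$$\mathbb E\,\delta_s(G)\le\mathbb P_r(\rho>s)+(s_0/s)^4 .$$

*Proof.* Rescale so that $s=1$, and hence $C\ge1$. Put $\theta=125mR/n$. We may assume $\theta<1$, since otherwise $s_0\ge1$. Let $\phi(y)=e^{-m\|y\|^2/2}$, and let $\kappa\phi$ be the density of $Z$. The two densities being compared differ by $\kappa g$, where
$$g(y)=\int\phi(y-Gx)\,d\Delta(x).$$

We first estimate $g$ near $Gz$ for a fixed $z\in\mathcal B$. Write $u=x-z$ and $v=x'-z$. The $m$ coordinate pairs of $\sqrt m\,(Z-Gu,\,Z-Gv)$ are independent centered Gaussians, with variances $1+\|u\|^2$ and $1+\|v\|^2$ and covariance $1+\langle u,v\rangle$. Hence
$$\mathbb E\,g(Gz+Z)^2=\iint D^{-m/2}\,d\Delta(x)\,d\Delta(x'),\qquad D=(2+\|u\|^2)(2+\|v\|^2)-(1+\langle u,v\rangle)^2 .$$
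By Cauchy–Schwarz, $D\ge3+\|u\|^2+\|v\|^2$. For fixed $x'$ we have $D=(2+\|v\|^2)(1+Q(x))$, where
$$Q(x)=1+\|u\|^2-\frac{(1+\langle u,v\rangle)^2}{2+\|v\|^2}$$
is a test quadratic. Lemma 3 with $a=m/2$ bounds the double integral by $\theta^{m/2}\iint D^{-m/2}d\Lambda\,d\Lambda$. Since $D^2\ge(1+\|u\|^2)(1+\|v\|^2)$, we obtain
$$\mathbb E|g(Gz+Z)|\le\theta^{m/4}\int(1+\|x-z\|^2)^{-m/4}d\Lambda(x). \tag{7}$$

We now sum over a net. Let $\mathcal N$ be a maximal subset of $\{z\in\mathcal B:\rho(z)\le1\}$ with pairwise distances at least 5. The nearest points in $S$ to the elements of $\mathcal N$ are at least 3 apart. By Definition 2.1, a ball of radius $t\ge1$ therefore contains at most $(3(t+1))^k\le(6t)^k$ points of $\mathcal N$. So for every $x$,
$$\sum_{z\in\mathcal N}(1+\|x-z\|^2)^{-m/4}\le6^k+\sum_{j\ge0}(12\cdot2^j)^k2^{-jm/2}\le3\cdot12^k. \tag{8}$$

Let $\ell^2=\frac14\log(1/\theta)$ and $\Omega=\bigcup_{z\in\mathcal N}B(Gz,\ell)$. On $B(Gz,\ell)$ we have $\phi(y-Gz)\ge\theta^{m/8}$. Splitting $\delta_1(G)=\int\kappa g_+$ over $\Omega$ and its complement gives
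$$\mathbb E\,\delta_1(G)\le\Pr(GX+Z\notin\Omega)+\theta^{-m/8}\sum_{z\in\mathcal N}\mathbb E|g(Gz+Z)| .$$
If $x\in\mathcal B$ has $\rho(x)\le1$, some $z\in\mathcal N$ is within distance 5 of it. The vector $G(x-z)+Z$ has the law of $(1+\|x-z\|^2)^{1/2}Z$. By (6), its norm exceeds $\ell$ with probability at most $2^{m/2}e^{-m\ell^2/104}$. Together with (7) and (8), this yields
$$\mathbb E\,\delta_1(G)\le\mathbb P_r(\rho>1)+2^{m/2}\theta^{m/416}+6\cdot12^k\theta^{m/8}\le\mathbb P_r(\rho>1)+(K\theta)^{4k}.$$
Choose $K_1$ so that $s_0\ge K\theta$. The claim follows if $s_0\le1$, and is trivial otherwise. ∎

### 3.3 The consequences for the Wasserstein metric

To return to $\mathbb R^d$, we need to know that $G$ rarely brings a distant point of $S$ close to a given point. This is the phenomenon behind the nearest neighbor preserving embeddings of Indyk & Naor (2007), and the next lemma adapts their net argument.

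**Lemma 4.** *Let $S$ be finite, and define*
$$\omega_x(t)=\max\{\|x-z\|:z\in S,\ \|G(x-z)\|\le t\},$$
*with $\max\emptyset=0$. Let $X'$ be a random point independent of $G$. Let $U\ge0$ be any random variable, possibly depending on both. Then $\mathbb E\,\omega_{X'}(U)\le K(\mathbb EU^2)^{1/2}$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *If $\mathbb P_r,\mathbb P_g$ agree to order $n\ge2000k$ at scale $R$, then*
$$W(\mathbb P_r,\mathbb P_g)\le K(\bar\rho+kR/n).$$

The coupling below uses Theorem 3.2 at all scales at once. It is the classical filling, or maximal coupling, construction for Markov chains (Rost, 1971; Griffeath, 1975).

*Proof.* Since $\mathcal B$ is compact, the distances to suitable finite subsets of $S$ approximate $\rho$ uniformly on $\mathcal B$. So we may assume that $S$ is finite. Since $W\le C$, we may also assume $s_0\le C$. Put $s_j=2^js_0$ for $0\le j\le j_*$, where $C/2<s_{j_*}\le C$.

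Condition on $G$. Let $(Y_j)$ be the walk obtained from $GX$ by adding independent Gaussian increments, so that $Y_j-GX$ has the law of $s_jZ$. Define $(Y'_j)$ from $GX'$ in the same way. We stop the walks at times $\tau,\tau'$ defined recursively.

Let $a_j$ be the sub-probability density of $Y_j$ on $\{\tau\ge j\}$, and $b_j$ that of $Y_j'$ on $\{\tau'\ge j\}$. At time $j$, using fresh randomness, stop the first walk with probability $\min(a_j,b_j)/a_j$ evaluated at $Y_j$. Stop the second with probability $\min(a_j,b_j)/b_j$ evaluated at $Y_j'$. A walk that is not stopped by time $j_*$ gets stopping time $\infty$ and final position 0.

The mass stopped at time $j$ has density $\min(a_j,b_j)$ for both walks. The surviving densities are $(a_j-b_j)_+$ and $(a_j-b_j)_-$. By induction, $a_j-b_j$ is the difference of the densities of the unstopped walks. Therefore
$$\Pr(\tau>j\mid G)=\Pr(\tau'>j\mid G)=\delta_{s_j}(G),$$
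and $(G,\tau,Y_\tau)$ has the same law as $(G,\tau',Y'_{\tau'})$. Glue the two constructions along this triple. This couples $X$ with $X'$, and each of them separately is still independent of $G$.

The process $\|Y_j-GX\|^2-s_j^2$ is a centered martingale. Optional stopping at $\min(\tau,j_*)$ and Theorem 3.2 give
$$\mathbb E\big[\|Y_\tau-GX\|^21_{\tau<\infty}\big]\le s_0^2+4\sum_{j<j_*}s_j^2\big(\mathbb P_r(\rho>s_j)+16^{-j}\big)\le K(s_0^2+\bar\rho^2).$$
The same bound holds with $X'$ in place of $X$. Theorem 3.2 and Markov's inequality also give $\Pr(\tau=\infty)\le2(\bar\rho+s_0)/C$.

Let $\pi(X)$ be a nearest point of $S$ to $X$, and put $U=\|G(X'-\pi(X))\|\,1_{\tau<\infty}$. By independence, $\mathbb E\|G(X-\pi(X))\|^2=\bar\rho^2$. The triangle inequality through $Y_\tau$ and $GX$ then shows that $(\mathbb EU^2)^{1/2}\le K(s_0+\bar\rho)$. On $\{\tau<\infty\}$ we have $\|X'-\pi(X)\|\le\omega_{X'}(U)$ by definition. So Lemma 4 gives
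$$\mathbb E\|X-X'\|\le\bar\rho+\mathbb E\,\omega_{X'}(U)+C\Pr(\tau=\infty)\le K(\bar\rho+s_0).\qquad∎$$

We can now state the main result.

**Theorem 3.4 (The sharp noisy divergence bound).** *Let $(\mathbb P_r,\mathbb P_g,\epsilon)$ be an admissible triple on $\mathbb R^d$, for any $d$. Let $S$ have dimension at most $k$, and let $\bar\rho$ be the root mean square distance to $S$ under either one of $\mathbb P_r$ and $\mathbb P_g$. Then, with a universal constant $K$,*
$$W(\mathbb P_r,\mathbb P_g)\le C\sqrt{2J}+\min\Big\{2V^{1/2},\ K\bar\rho+K\,\frac{kR\log(eC/R)}{\log(1/J)}\Big\}.$$
*For $\bar\rho=0$, the right side is attained up to a universal factor for all $k,V,R,C,J$.*

*Proof.* By symmetry, assume that $\bar\rho$ is computed under $\mathbb P_r$. The first entry of the minimum is (3). For the second, let $n=\lfloor L/(1240\lambda)\rfloor$.

If $n\ge2000k$, Theorems 3.1 and 3.3 give $W\le K(\bar\rho+kR\lambda/L)$. If $n<2000k$, then $L\le Kk\lambda$. In that case $2V^{1/2}\le2R\le KkR\lambda/L$, and (3) suffices. The last assertion is Theorem 2.1. ∎

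Taking $R=C$ and using $\sqrt{2J}\le2/L$, we see that the hypotheses of (1) already imply
$$W(\mathbb P_r,\mathbb P_g)\le K\Big(\bar\rho+\frac{Ck}{\log(1/J)}\Big).$$

Only one of the distributions has to be low dimensional, so the architecture of the generator can supply the hypothesis. We count linear pieces as in Bora et al. (2017).

**Corollary 3.1.** *Let $\mathbb P_g$ be generated from a prior on $\mathbb R^{k_0}$ by affine maps and layers of rectifiers or leaky rectifiers, of widths $w_1,\dots,w_h$. For every admissible triple, whatever the weights and the data distribution, (2) holds with*
$$k=\Big\lceil k_0\Big(1+\sum_{l}\log_3(w_l+1)\Big)\Big\rceil .$$

*Proof.* Fix the activation pattern of the layers before layer $l$. The inputs of layer $l$ are then $w_l$ affine functions on $\mathbb R^{k_0}$. They produce at most $\sum_{j\le k_0}\binom{w_l}j\le(w_l+1)^{k_0}$ patterns. Hence $\mathbb P_g$ is supported on a union of $N\le\prod_l(w_l+1)^{k_0}$ affine subspaces of dimension at most $k_0$. This union has dimension at most $k$, because $N(3u/t)^{k_0}\le(3u/t)^k$ for $t\le u$. ∎

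The method also applies without clipping the noise, at the price of one logarithm.

**Theorem 3.5.** *Let $\mathbb P_r,\mathbb P_g$ be supported in a ball of diameter $C$, and let $S,k,\bar\rho$ be as in Theorem 3.4. Let $\epsilon$ be any noise with mean 0 and finite variance $V$. If $JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})\le J$, where $0<J\le\log 2$, then*
$$W(\mathbb P_r,\mathbb P_g)\le K\Big(\bar\rho+Ck\,\frac{\log(2+L+V/C^2)}L\Big).$$

*Proof.* See Appendix A. ∎

Theorem 3.4 tells us when further training can take the place of annealing. Suppose that $\bar\rho=0$ and that the noise is clipped at a constant multiple of $V^{1/2}$. The guarantee then improves like $C\sqrt J$ until it reaches the noise level. It stays at that level until $J$ is about $(R/eC)^{\Theta(k)}$, and after that it decreases like $1/\log(1/J)$. By Theorem 2.1, none of these three phases can be improved without knowing more about the noise or the distributions.

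## Appendix A. Proofs of the remaining statements

We use two classical facts about polynomials. The first concerns the Fejér polynomial $f_M$ of degree $M-1$, defined by $f_M(\sin^2t)=\big(\sin(Mt)/(M\sin t)\big)^2$. It satisfies
$$f_M(0)=1,\qquad0\le f_M(y)\le\min\{1,\ 1/(M^2y)\}\quad\text{for }0<y\le1. \tag{9}$$
The second is that every complex polynomial $P(y)=\sum_{j\le M}c_jy^j$ satisfies
$$\sum_j|c_j|\le3\cdot6^M\max_{[0,1]}|P|. \tag{10}$$
To see (10), expand $P$ in the Chebyshev polynomials $T_j(2y-1)$. Each coefficient of this expansion is at most $2\max|P|$ in modulus. The absolute values of the coefficients of $T_j(2y-1)$ sum to $T_j(3)\le6^j$.

**Proof of Lemma 1.** We multiply binomial weights by a polynomial, a device familiar from dual polynomials (Špalek, 2008). Let $M=N/4$ and $q(j)=f_M(j^2/N^2)^2$. Then $q$ is an even polynomial of degree less than $N$, with $q(0)=1$ and $q(j)\le256/j^4$ for $0<|j|\le N$.

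Let $p_j$ be proportional to $\binom{2N}{N+j}q(j)$ for $|j|\le N$. The normalizing constant is at least $\binom{2N}N$, so $p_j\le q(j)$. The variance is therefore at most $\sum_{j\ne0}256/j^2<900$.

The finite difference of order $2N$ annihilates polynomials of degree less than $2N$. Thus $\sum_j(-1)^jp_jj^l=0$ for $0\le l<N$, and
$$P(z):=\sum_jp_jz^{N+j}=(1+z)^Nu(z)$$
for a polynomial $u$ of degree at most $N$. Expanding $u=P(z)(1+z)^{-N}$ as a power series shows that its coefficients have $\ell^1$ norm at most $\sum_{l\le N}\binom{N+l-1}l=\binom{2N}N\le4^N$.

Let $\alpha$ be the distribution with generating function $E(z)=\big((1+z+\dots+z^{T-1})/T\big)^N$. Since $E(-1)=0$, it gives mass $1/2$ to each parity. Let $\alpha_0,\alpha_1$ be the two conditional laws. Up to a shift, the signed measure $\frac12(\alpha_0-\alpha_1)*p$ has generating function
$$E(-z)P(z)=T^{-N}(1-z^T)^Nu(z).$$
Its $\ell^1$ norm is at most $(8/T)^N$. ∎

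**Proof of Lemma 2.** Let $\mu(t)$ be the mean of $\log|\varphi|$ over the circle $|\zeta-1|=t$. By subharmonicity it is a convex function of $\log t$, and $\mu(4)\le\Phi$.

The function $\Phi-\log|\varphi|$ is nonnegative and superharmonic on $|\zeta-1|\le4$, and equals $\Phi$ at 0. The Poisson kernel of the disc $|\zeta-1|\le2$ at the point 0 is at least $1/3$. Hence $\Phi\ge(\Phi-\mu(2))/3$, that is, $\mu(2)\ge-2\Phi$. By convexity,
$$-\mu(h)\le-\mu(2)+(\mu(4)-\mu(2))\log_2(2/h)\le2\Phi+3\Phi\log_2(2/h)\le5\Phi\log(e/h).$$
Finally, $\log|F(1)|$ is at most the mean of $\log|F|=\log|F\varphi|-\log|\varphi|$ over $|\zeta-1|=h$. ∎

**Proof of Lemma 3.** Rescale so that $s=1$. Put $\theta=aR/n$ and $t=1+Q$, so that $1\le t\le5C^2$ on $\mathcal B$. The claim is trivial unless $250\theta<1$, which we assume. Set
$$\sigma^2=R^2/\theta=\theta n^2/a^2,\qquad M=\lfloor n/(2a)\rfloor\ge n/(4a),\qquad\psi(t)=e^{-t/\sigma^2}f_M(1-e^{-t/\sigma^2}).$$
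Then $\sigma\ge R$ and $\psi(0)=1$. For $t\ge1$, (9) gives
$$0\le\psi(t)\le\frac1{M^2(e^{t/\sigma^2}-1)}\le\frac{\sigma^2}{M^2}\le16\theta<1 .$$
We amplify this with the usual binomial majority polynomial. Define
$$P(t)=\sum_{j<a}\binom{2a}j\psi^j(1-\psi)^{a-j}\Big(\frac{1-\psi}t\Big)^a .$$
By the binomial theorem, for $t\ge1$,
$$0\le t^{-a}-P(t)=t^{-a}\sum_{j\ge a}\binom{2a}j\psi^j(1-\psi)^{2a-j}\le(64\theta)^at^{-a}. \tag{11}$$

By (10), $\psi(t)=\sum_{j\le M}c_je^{-jt/\sigma^2}$ with $\sum c_j=1$ and $\sum|c_j|\le3\cdot6^M$. Consequently
$$\frac{1-\psi(t)}t=\sum_jc_j\int_0^{j/\sigma^2}e^{-w}e^{-wQ}\,dw .$$
So each of $\psi$, $1-\psi$ and $(1-\psi)/t$ has the form $\int e^{-wQ}d\nu(w)$, for a signed measure $\nu$ on $[0,M/\sigma^2]$ of norm at most $4\cdot6^M$. Each term of $P$ is a product of $2a$ such factors. Hence $P$ has the same form, with a measure on $[0,n/\sigma^2]$ of norm at most $4^a(4\cdot6^M)^{2a}\le48^n\le e^{4n}$. By (4),
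$$\Big|\int P(t)\,d\Delta\Big|\le\int\Big(e^{-\lambda n}+e^{4n}\theta^n(1+Q/\sigma^2)^{-n}\Big)d\Lambda. \tag{12}$$

It remains to compare both terms with $t^{-a}$. For the first,
$$e^{-\lambda n}=e^{-n}(R/C)^n\le(2a/n)^{2a}(R/C)^{2a}=(2\theta/C)^{2a}\le(20\theta)^at^{-a}.$$
For the second, $\max(1,\sigma)\le n/a$ implies $1+Q/\sigma^2\ge(a/n)^2t$. Therefore
$$(1+Q/\sigma^2)^{-n}\le(n/a)^{2a}t^{-a}\le e^nt^{-a}.$$
Since $e^5\theta<1$, the second term is at most $(e^5\theta)^at^{-a}$. Adding (11) and (12) finishes the proof, because $64+20+e^5<250$. ∎

**Proof of Lemma 4.** We first show that for fixed $x$ and $t>0$,
$$\mathbb E\,\omega_x(t)^4\le Kt^4. \tag{13}$$
By translation and scaling, take $x=0$ and $t=1$. For $u\ge1$ let $S_u=\{z\in S:u<\|z\|\le2u\}$. By Definition 2.1, for each $j\ge0$ there is a $2^{-j}$-net $\mathcal N_j\subseteq S_u$ of $S_u$ with at most $(12u2^j)^k$ points. For large $j$ it is all of $S_u$. Link each point of $\mathcal N_{j+1}$ to a point of $\mathcal N_j$ within distance $2^{-j}$.

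Consider the event that $\|Gz\|>5\sqrt u$ for all $z\in\mathcal N_0$, and that for every $j$, each link from $\mathcal N_{j+1}$ to $\mathcal N_j$ has an image of length at most $(j+1)2^{-j}\sqrt u$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$, on this event $\|Gz\|>1$ for all $z\in S_u$. By (6) and $k\le m/4$, the event fails with probability at most
$$\big(7500e^2/u\big)^{m/4}+\sum_{j\ge0}\big(96\,u\,2^je^{-(j+1)^2u}\big)^{m/4}\le(K/u)^{m/4}.$$
Summing over $u,2u,4u,\dots$ gives $\Pr(\omega_0(1)>u)\le2(K/u)^6$ for $u\ge K$. This proves (13). By independence, (13) also holds with $X'$ in place of $x$.

Now take any $t>(\mathbb EU^2)^{1/2}$, so that $\Pr(U>2^jt)\le4^{-j}$. Since $\omega_{X'}$ is nondecreasing,
$$\omega_{X'}(U)\le\omega_{X'}(t)+\sum_{j\ge0}\omega_{X'}(2^{j+1}t)\,1_{U>2^jt}.$$
By Hölder's inequality and (13), the expectation is at most $Kt\big(1+\sum_j2^{j+1}4^{-3j/4}\big)\le Kt$. ∎

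**Proof of Theorem 3.5.** Let $n=\lfloor cL/\log(2+L+V/C^2)\rfloor$ for a small universal $c$. If $n<2000k$, the claim follows from $W\le C$. Otherwise we apply Theorem 3.3 with $R=C$, since that theorem makes no assumption on the noise. It suffices to show that $|\int e^{-wQ}d\Delta|\le e^{-5n}$ for all test quadratics and all $0\le w\le n/C^2$.

Take $\xi,F,\varphi$ as in the proof of Theorem 3.1, now with real arguments only. Put $v=\mathbb E_\epsilon\langle\xi,A\epsilon\rangle^2$ and $t_0=(1+v)^{-1/2}$. On $[0,t_0]$ we have $|\varphi(t)|\ge1-t^2v/2\ge1/2$. By (5) and Pinsker's inequality, $|F|\le4\sqrt{2J}$ there.

Let $j=1100n$, and let $\tilde F$ be the Taylor polynomial of $F$ at 0 of degree $2j-1$. For real $t$ we have $|F(t)-\tilde F(t)|\le\beta t^{2j}$, where
$$\beta=\frac1{(2j)!}\int\langle\xi,Ax+b\rangle^{2j}d\Lambda,\qquad\mathbb E\beta\le\frac{2(4n)^j}{j!}.$$
Applying (10) to $\tilde F(t_0\,\cdot)$ gives
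$$|F(1)|\le\beta+3\cdot6^{2j-1}t_0^{-2j}\big(4\sqrt{2J}+\beta t_0^{2j}\big)\le36^j\big(2\sqrt{2J}\,(1+v)^j+\beta\big).$$
The variable $v$ is a nonnegative combination of $\chi^2_1$ variables, with total weight at most $2wV$. Minkowski's inequality and $(2j-1)!!\le j^j$ give $\mathbb E(1+v)^j\le(1+2jwV)^j$. Therefore
$$\Big|\int e^{-wQ}d\Delta\Big|\le2\sqrt{2J}\,\big(36(1+2jnV/C^2)\big)^j+2(144en/j)^j .$$
The last term is at most $2e^{-1100n}$. The first is at most $e^{-6n}$ when $c$ is small enough. Their sum is below $e^{-5n}$. ∎

## Appendix B. Further remarks

We collect a few comments on the scope of the results.

- Sharpness refers to the worst case over the noises of Definition 2.2, the same generality in which (1) is stated. A particular noise can do better. For ordinary smooth noise in a fixed dimension, Nguyen (2013) and Rousseau & Scricciolo (2024) obtain bounds that are polynomial in the divergence. We do not claim that Theorem 3.5 is sharp in all of its parameters.
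- The noises in Theorem 2.1 are discrete only for convenience. Run the construction with $(V/4,R/2,C/2)$ and add a tiny independent symmetric noise with a smooth compactly supported density. The divergence cannot increase, so the lower bound also holds for noises with smooth densities.
- Definition 2.1 constrains $S$ at all scales, but the term $\bar\rho$ lets us ignore the fine ones. For example, if one support is covered by $N\ge2$ balls of radius $t$, we can take $S$ to be their centers. Then $\bar\rho\le t$ and $k=\lceil\log_3N\rceil$.
- We have not optimized the universal constants, and the value of $K$ that the proofs give is very large. The results determine the order of the best bound, and are not meant as numerical certificates.
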